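# Fair coverage and minimum union: a parameterized approximation dichotomy for hereditary classes of set systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fair maximum coverage problem of Asudeh, Berger-Wolf, DasGupta and Sidiropoulos, the elements of a set system carry $\chi$ colors. One must select exactly $k$ sets that cover equally many elements of every color and maximize the covered weight. We determine when both objectives can be met within a factor $1\pm\varepsilon$ in time $g(k,\chi,\varepsilon)$ times a polynomial, given that an exactly fair solution exists.

Consider any class of set systems closed under deleting sets and elements. Its members in which every set has two elements are graphs. If these graphs form a nowhere dense class, we give a deterministic approximation scheme. Otherwise it is W[1]-hard even to bring the ratio between the colors below $2$. Assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, the same criterion decides whether minimum $k$-union has a parameterized approximation scheme.

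Both problems therefore have schemes for bounded frequency, for discs in the plane, and for balls in edge-weighted graphs that exclude a fixed minor. Under the same assumption, neither has one for axis-parallel rectangles or for unit balls in $\mathbb R^3$.

## 1 Introduction

This paper asks on which set systems coverage and fairness can be approximated together to any desired accuracy. A small example shows the difficulty. Take red elements $r_1,\dots,r_4$, blue elements $b_1,b_2,b_3$, and the sets
$$S_1=\{r_1,r_2,b_1\},\qquad S_2=\{r_1,r_2,b_2\},\qquad S_3=\{r_3,r_4,b_3\}.$$
Suppose that we must select two sets. Without a fairness constraint, $S_1$ and $S_3$ are optimal and cover six elements. If red and blue must be covered equally, the only solution consists of $S_1$ and $S_2$. All three sets have the same color counts, so the fair solution is distinguished only by its *overlap*.

An algorithm for maximum coverage tries to avoid overlap, whereas an algorithm for fair coverage may have to produce a prescribed amount of it in every color. In this respect the problem resembles minimum $k$-union, which asks for $k$ sets whose union is as small as possible.

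Asudeh, Berger-Wolf, DasGupta and Sidiropoulos [2] introduced fair maximum coverage. Their guarantees for general set systems let the color counts differ by a factor that grows with the frequency of the elements. They asked whether the known parameterized approximation schemes for covering edges by $k$ nodes extend to the fair version.

We show that they do when $k$ and the number of colors are the parameters and the color counts may differ by a factor $1+\varepsilon$. More generally, assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, we settle this question for *every* class of set systems closed under deleting sets and elements. Although the sets may be arbitrarily large, the answer depends only on the graphs in the class.

## 2 Fair coverage on classes of set systems: notations, definitions and related concepts

A *set system* consists of a universe $\mathcal U$ of $n$ elements and a list of sets $S_1,\dots,S_m\subseteq\mathcal U$. A *selection* is a sequence $Y=(i_1,\dots,i_k)$ of distinct indices. It covers $\mathcal U(Y)=S_{i_1}\cup\dots\cup S_{i_k}$. Weights are non-negative rationals, and $w(A)=\sum_{u\in A}w(u)$. An instance is *unweighted* if $w\equiv1$.

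When the elements have colors from $[\chi]=\{1,\dots,\chi\}$, let $p_c(Y)$ be the number of covered elements of color $c$. The *color ratio* of $Y$ is the least $\gamma\ge1$ such that $p_c(Y)\le\gamma\,p_{c'}(Y)$ for all $c,c'$. It is $\infty$ if there is no such $\gamma$.

| Problem name | Fair maximum coverage (FMC) | Minimum $k$-union (MIN-UNION) |
|---|---|---|
| Input | set system, weights $w$, colors, $k$ | set system, weights $w$, $k$ |
| Valid solution | selection of color ratio $1$ | any selection |
| Objective | maximize $w(\mathcal U(Y))$ | minimize $w(\mathcal U(Y))$ |

We write $\mathsf{OPT}$ for the optimum and $N\ge n+m$ for the input length. The letter $g$ denotes a function that may depend on the class under discussion and may change between occurrences. For $0<\varepsilon\le1$ we use the following notions.

- A *scheme for FMC* halts in time $g(k,\chi,\varepsilon)N^{O(1)}$. If a valid solution exists, it returns a selection of color ratio at most $1+\varepsilon$ and weight at least $(1-\varepsilon)\mathsf{OPT}$.
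- A *scheme for MIN-UNION* returns a selection of weight at most $(1+\varepsilon)\mathsf{OPT}$ in time $g(k,\varepsilon)N^{O(1)}$.

Since we allow arbitrary classes, we do not require $g$ to be computable. Accordingly, $\mathsf{FPT}\neq\mathsf{W[1]}$ means that $k$-Clique has no algorithm running in time $g(k)N^{O(1)}$. For the concrete classes of Section 2.2 that have schemes, our bounds are computable.

### 2.1 Delaunay-sparse classes

A class of set systems is *hereditary* if it is closed under renaming, deleting a set, and deleting an element from the universe and from all sets.

A graph $H$ with $V(H)\subseteq\mathcal U$ is a *Delaunay graph* of a system if every edge of $H$ equals $S_i\cap V(H)$ for some $i$. Subgraphs of Delaunay graphs are Delaunay graphs. We view a graph as a set system whose elements are its vertices and whose sets are its edges. The Delaunay graphs of the members of a hereditary class are then exactly the graphs in the class.

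Let $H^{(r)}$ be the graph obtained by subdividing every edge of $H$ exactly $r$ times.

**Definition 1.** A class is *Delaunay-sparse* if for every $r\ge0$ there is a $t$ such that $K_t^{(r)}$ is not a Delaunay graph of any member.

By Ramsey's theorem, this is equivalent to saying that the Delaunay graphs form a *nowhere dense* class in the sense of [22].

Recall that $X\subseteq\mathcal U$ is *shattered* if each of its subsets has the form $S_i\cap X$. The *VC-dimension* is the largest size of a shattered set. An element is *private* if it lies in only one set.

**Lemma 1.** *A Delaunay-sparse class has bounded VC-dimension. It remains Delaunay-sparse when closed under deleting sets, deleting elements and adding private elements.*

**Proof.** A shattered set of size $t$ makes $K_t$ a Delaunay graph. Deletions create no new Delaunay graphs. A private element has degree at most one in every Delaunay graph, so it cannot be a vertex of $K_t^{(r)}$ for $t\ge3$. ∎

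### 2.2 Five special cases

In the geometric cases below, the elements are finitely many given points, which may coincide. The sets are cut out by finitely many given closed shapes.

1. **Bounded frequency.** Every element lies in at most $f$ sets, for a fixed $f$. The problem NODE-FMC of [2], in which nodes cover edges, has $f=2$.
2. **Balls in minor-free graphs.** Fix $t\ge3$, and take any $K_t$-minor-free graph with positive edge lengths. Every element $u$ and every set $S_i$ has a location in the graph and a radius, $r_u$ or $R_i$ respectively. We have $u\in S_i$ when the two locations are at distance at most $r_u+R_i$.
3. **Balls in a normed plane**, with arbitrary radii. Examples are discs and axis-parallel squares.
4. **Axis-parallel rectangles** in the plane.
5. **Unit balls** in Euclidean $\mathbb R^3$.

## 3 Sketch of application scenarios

**Service allocation.** A main motivation in [2] is to place $k$ facilities so that several population groups are served equally. Case 2 models this on a planar road network. Each candidate site has its own range, and each resident has their own willingness to travel.

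**Data integration.** Here the sets are data sources and the elements are records. Case 1 applies when every record occurs in few sources, even if the sources are very large.

## 4 Review of prior related works

**Parameterized schemes for coverage.** Marx [21] gave a scheme for maximum $k$-node coverage. Schemes for its minimization version appear in [15, 20]. For maximum coverage, schemes are known for bounded frequency [24] and for bounded VC-dimension [3]; see [4, 19] for recent improvements. Inamdar et al. [17] handle a *lower* bound on the coverage of each color, for bounded frequency and for biclique-free systems. Lower bounds never require sets to overlap. On general set systems, MIN-UNION has no parameterized $k^{o(1)}$-approximation under Gap-ETH [12].

**Geometric fair coverage.** The geometric algorithm of [2] treats unit balls and Lipschitz population densities, with an additive error. We treat arbitrary discrete populations, with a relative error.

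**Sparse graphs and counting.** Nowhere denseness is the boundary for first-order model checking on subgraph-closed classes [14]. Model checking has since been extended to monadically dependent classes [8]. Counting problems such as partial domination are tractable on classes of bounded expansion [10] and on nowhere dense classes [9].

Applied to a set system, these results restrict its incidence graph. They do not cover our setting, because the incidence graphs for $f=2$ already include $H^{(1)}$ for every graph $H$. Dreier, Mock and Rossmanith [9] also treat graphs with subpolynomial weak coloring numbers. There they maximize a single count up to an additive error and prove that exact maximization is hard. Our exact algorithm avoids that hardness by using the VC-dimension as well.

**Delaunay graphs of hypergraphs.** Bounds on the number of edges of Delaunay graphs are an established hypothesis in hypergraph coloring; see, for example, [18]. Our criterion concerns their subdivided cliques instead.

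## 5 Summary of our contribution

### 5.1 Hardness and algorithmic results

**Theorem 1 (dichotomy).** *Let $\mathcal C$ be a hereditary class, and assume $\mathsf{FPT}\ne\mathsf{W[1]}$. The following are equivalent.*

*(a) $\mathcal C$ is Delaunay-sparse.*

*(b) FMC has a scheme on $\mathcal C$.*

*(c) MIN-UNION has a scheme on $\mathcal C$.*

This follows from Theorems 2 and 5. The implications from (a) are unconditional, and the schemes are deterministic. Both schemes come from one algorithm, which approximates all weighted Venn diagrams that $k$ sets of the input can form (Theorem 4).

| Class | Delaunay graphs | FMC and MIN-UNION |
|---|---|---|
| frequency at most $f$ | degree at most $f$ | schemes |
| balls in $K_t$-minor-free graphs | $K_t$-minor-free | schemes |
| balls in a normed plane | planar | schemes |
| axis-parallel rectangles | include all $K_{t,t}$ | no schemes unless $\mathsf{FPT}=\mathsf{W[1]}$ |
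| unit balls in $\mathbb R^3$ | include all $K_{t,t}$ | no schemes unless $\mathsf{FPT}=\mathsf{W[1]}$ |

All five classes have bounded VC-dimension, so ordinary maximum coverage has a scheme on each of them [3]. In the last two rows, two colors suffice to make FMC hard.

### 5.2 Remarks on proof techniques

**Reweighting.** We round the weights so that every set retains only logarithmically many elements, while all Venn diagrams are nearly preserved. This uses Haussler's packing lemma [16] and Raghavan's rounding [23].

**From pairs to small sets.** A sampling argument in the style of Clarkson and Shor [5] transfers sparsity from the Delaunay graphs to the graph joining any two elements of a common set. The loss is polynomial in the set size.

**Low-degree interpolation.** A selection now involves logarithmically many elements, which is still too many for the usual algorithms on sparse graphs. We use the linear-algebraic proof of the Sauer–Shelah lemma (see Smolensky [25]) to express the number of selections with a given diagram as a signed sum over tuples of only $O(k^2)$ elements. Dynamic programming then evaluates this sum.

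## 6 Organization of the paper and proof structures

Section 7 proves the lower bounds, and Section 8 justifies the relaxations in the definition of a scheme. Section 9 gives an exact algorithm for small sets. Section 10 removes the restriction on set sizes. Section 11 classifies the five special cases. Two auxiliary propositions are proved in the appendix. We make no attempt to optimize $g$.

## 7 Computational hardness on classes that are not Delaunay-sparse

**Theorem 2.** *Let $\mathcal C$ be hereditary and not Delaunay-sparse. The following hold even for unweighted instances.*

*(a) With parameter $k+\chi$, it is W[1]-hard to distinguish FMC instances on $\mathcal C$ that have a valid solution from those in which every selection has color ratio at least $2$.*

*(b) MIN-UNION has no scheme on $\mathcal C$ unless $\mathsf{FPT}=\mathsf{W[1]}$.*

*(c) If $\mathcal C$ is also closed under duplicating elements, then FMC with $\chi=2$ has no scheme on $\mathcal C$ unless $\mathsf{FPT}=\mathsf{W[1]}$.*

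For $r\ge1$ and $t\ge4$, let
$$k=(r+1)\binom t2,\qquad \nu=t+r\binom t2$$
be the numbers of edges and vertices of $K_t^{(r)}$.

**Lemma 2.** *If some $k$ edges of $G^{(r)}$ cover at most $\nu$ vertices, then $G$ has a $t$-clique.*

**Proof.** Every edge of $G$ corresponds to a path with $r+1$ edges. Let $\varphi$ of these paths be selected in full, and let $b$ original vertices be covered. A full path covers $r$ subdivision vertices. If only $j\le r$ edges of a path are selected, they cover at least $j$ subdivision vertices: direct them towards a fixed unselected edge and take their heads.

Hence $\nu\ge b+k-\varphi$, that is,
$$\varphi-b\ge\binom t2-t.$$
Since $\varphi\le\binom t2$, we get $b\le t$. Since $\varphi\le\binom b2$, we get $b(b-3)\ge t(t-3)>0$, and so $b\ge t$. Therefore $b=t$ and $\varphi=\binom t2$. ∎

**Proof of Theorem 2.** For some $r$, the class contains every $K_t^{(r)}$, and hence $G^{(r)}$ for every graph $G$. If $r=0$ it contains all graphs, so we may assume $r\ge1$.

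We reduce from Multicolored Clique, which is W[1]-hard [6]. The input is a graph $G$ partitioned into independent sets $V_1,\dots,V_t$, and the question is whether $G$ has a $t$-clique. By adding universal vertices we may assume that $t\ge4$ and $V_1=\{v_1\}$. All three reductions start from the set system $G^{(r)}$ and the above value of $k$.

(a) Use one color for each $V_i$. For every $i<j$ and $\ell\in[r]$, use one further color for the $\ell$-th subdivision vertices of the paths from $V_i$ to $V_j$. Thus $\chi=\nu$. A clique gives a selection that covers every color exactly once.

Conversely, the color of $v_1$ has only one element. A selection of color ratio below $2$ therefore covers at most one element of every color, and Lemma 2 gives a clique.

(b) By Lemma 2, $\mathsf{OPT}\le\nu$ exactly when $G$ has a $t$-clique. A scheme with $\varepsilon=1/(\nu+1)$ decides this.

(c) Replace $v_1$ by $\nu-1$ red copies, and color all other elements blue. A clique gives a valid solution. Conversely, a selection of color ratio at most $1+1/\nu$ covers at most $(1+1/\nu)(\nu-1)<\nu$ blue elements. It thus covers at most $\nu$ vertices of $G^{(r)}$, and Lemma 2 applies. ∎

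The constant $2$ cannot be increased in a statement about all such classes.

**Proposition 1.** *There is a hereditary class, not Delaunay-sparse, with the following property. Given an unweighted FMC instance on it that has a valid solution, one can find a selection of color ratio at most $2$ and weight at least $\mathsf{OPT}$ in time $g(k,\chi)N^{O(1)}$.*

## 8 Why the coloring constraints must be relaxed

Our schemes allow color ratio $1+\varepsilon$ and treat $\chi$ as a parameter. Both concessions are needed, even on very simple Delaunay-sparse classes.

**Proposition 2.** *The following problems are W[1]-hard with parameter $k$.*

*(a) Deciding whether an FMC instance with $f=2$ and $\chi=2$ has a valid solution.*

*(b) For $f=1$ and unbounded $\chi$, distinguishing instances with a valid solution from those in which every selection has color ratio at least $2$.*

## 9 An exact algorithm for small sets

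For a selection $Y=(i_1,\dots,i_k)$ and a non-empty $J\subseteq[k]$, define the *cell*
$$V_J(Y)=\{u\in\mathcal U:\ \text{for all }j\in[k],\ u\in S_{i_j}\iff j\in J\}.$$
The cells partition $\mathcal U(Y)$. The *Venn diagram* of $Y$ under weight functions $z_1,\dots,z_h$ is the array of numbers $z_c(V_J(Y))$.

**Theorem 3.** *Let $\mathcal C$ be Delaunay-sparse. Suppose that we are given a system in $\mathcal C$, integers $k$ and $s\ge2$, and non-negative integer weight functions $z_1,\dots,z_h$, such that $|S_i|\le s$ and $z_c(S_i)\le s$ for all $i,c$. In time $s^{g(k,h)}N^{O(1)}$ we can compute a list of selections in which every attainable Venn diagram occurs.*

**Remark 1.** Take $z_c$ to be the indicator of color $c$. It follows that on a Delaunay-sparse class, unweighted FMC with sets of polylogarithmic size is solvable *exactly* in time $g(k,\chi)N^{O(1)}$.

The proof occupies the rest of this section.

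### 9.1 Ordering the elements

For a graph $G$, let $\nabla_\ell(G)$ be the maximum of $|E(H)|/|V(H)|$ over all graphs $H$ such that $G$ contains a subdivision of $H$ whose paths have at most $\ell$ edges.

Given a linear order on $V(G)$, let $W_q(v)$ be the set of vertices $u$ for which there is a walk of length at most $q$ from $v$ to $u$ that visits no vertex smaller than $u$. In particular $v\in W_q(v)$. The number $\max_v|W_q(v)|$ is the *weak $q$-coloring number* of the order.

**Fact 1** [22]. *For every nowhere dense class, every $\ell$ and every $\eta>0$, there is a constant $C$ such that $\nabla_\ell(G)\le C|V(G)|^\eta$ for all $G$ in the class.*

**Fact 2** [11, 13]. *There are a computable function $b$ and a polynomial-time algorithm that, given $G$ and $q$, finds an order whose weak $q$-coloring number is at most $(\nabla_{2q}(G)+2)^{b(q)}$.*

Fact 2 combines three statements about a parameter called $q$-admissibility. By [13], some order has $q$-admissibility at most $6q\lceil\nabla_{2q}(G)\rceil^3$. By [11, Section 3], a greedy algorithm finds an order within a factor $q$ of the optimum, and an order of $q$-admissibility $a$ has weak $q$-coloring number at most $(a^q+1)^q$.

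The *co-occurrence graph* of a set system has vertex set $\mathcal U$ and joins two elements when some set contains both.

**Lemma 3.** *Suppose that all sets have size at most $s$, where $s\ge2$, and that every Delaunay graph of the system has $\nabla_\ell\le D$. Then the co-occurrence graph $G$ satisfies $\nabla_\ell(G)\le(\mathrm es)^\ell D$.*

**Proof.** Let $G$ contain a subdivision of $H$ with paths of at most $\ell$ edges. By taking shortcuts, we may assume that each of these paths is an induced path of $G$. For each edge of a path, fix a *witness set* that contains its two ends. Since the path is induced, the witness contains no third vertex of that path.

Form $R\subseteq\mathcal U$ by keeping every element independently with probability $1/s$. A path *survives* if all its vertices are kept and no other element of its witnesses is kept. This has probability at least
$$s^{-\ell-1}(1-1/s)^{\ell(s-2)}\ge s^{-\ell-1}\mathrm e^{-\ell}.$$
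Every edge of a surviving path is the intersection of its witness with $R$.

Let $H_R$ consist of the kept vertices of $H$ and the edges of $H$ whose paths survive. A Delaunay graph on $R$ contains the corresponding subdivision of $H_R$, so $|E(H_R)|\le D|V(H_R)|$. Taking expectations gives
$$s^{-\ell-1}\mathrm e^{-\ell}\,|E(H)|\le D\,|V(H)|/s. \qquad∎$$

### 9.2 Evaluating sums of products

The next lemma is a version of standard dynamic programming on elimination forests.

**Lemma 4.** *Let $G$ be an $n$-vertex graph, given with an order of weak $q$-coloring number $\rho$ and with the sets $W_q(v)$. Consider at most $q$ variables ranging over $V(G)$, and functions $\Phi_1,\dots,\Phi_k$. Each function depends on a subset of the variables, called its scope, and vanishes unless their values are pairwise equal or adjacent. Then the sum of $\prod_j\Phi_j$ over all assignments can be computed with $g(q,k)\,n\rho^q$ arithmetic operations and function evaluations.*

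**Proof.** Functions with empty scope are constants and can be factored out. Let $P$ be the graph on the variables in which two variables are adjacent if they share a scope.

Build a rooted forest as follows. In every component of $P$ choose a root, delete it, and recurse on the resulting components, whose roots become its children. Call any forest obtained in this way an *elimination forest*. In such a forest every subtree induces a connected subgraph of $P$. Also, every scope is a clique of $P$ and so lies on a root-to-leaf path.

An assignment orders the variables by their values, with ties broken by a fixed order of the variables. Always choosing the first variable as the root produces one elimination forest. An assignment produces a given elimination forest $T$ exactly when every parent in $T$ precedes its children. It therefore suffices to compute, for each $T$, the sum over the assignments with this property.

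Consider such an assignment with a non-zero product, and let $x$ be an ancestor of $y$. There is a path from $y$ to $x$ in $P$ inside the subtree of $x$. Its values, with consecutive repetitions removed, form a walk in $G$ on which the value of $x$ is smallest. Hence the value of $x$ lies in $W_q(v)$, where $v$ is the value of $y$.

A *state* of $y$ consists of a value $v$ for $y$ and values from $W_q(v)$ for all its ancestors. There are at most $n\rho^q$ states. Attach each function to the deepest variable of its scope. From the leaves upwards, compute
$$D_y(\sigma)=\mathbf 1[\text{the parent of }y\text{ precedes }y]\ \prod_{\Phi_j\text{ attached to }y}\Phi_j(\sigma)\ \prod_{y'\text{ child of }y}\ \sum_{\sigma'}D_{y'}(\sigma').$$
Here $\sigma'$ ranges over the states of $y'$ that extend $\sigma$, and the indicator is omitted at a root.

Multiply the quantities $\sum_\sigma D_y(\sigma)$ over all roots $y$. The result is the required sum, restricted to the assignments that induce a state at every variable. By the argument above, this restriction removes only zero terms. Each state is used in at most one inner sum, which gives the operation count. ∎

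### 9.3 Low-degree interpolation

The following lemma is known (see [25]). We include its short proof.

**Lemma 5.** *Let $\mathcal T$ be a family of subsets of $S$ with VC-dimension at most $d$. Every function $\mathcal T\to\mathbb Q$ is a linear combination of the functions $T\mapsto\mathbf 1[I\subseteq T]$ with $I\subseteq S$ and $|I|\le d$. In particular, $|\mathcal T|\le(|S|+1)^d$.*

**Proof.** Put $x_u=\mathbf 1[u\in T]$. Every function on $\mathcal T$ is a multilinear polynomial in these variables. If $|I|>d$, then some $I_0\subseteq I$ is not of the form $T\cap I$. Thus
$$\prod_{u\in I_0}x_u\prod_{u\in I\setminus I_0}(1-x_u)=0\quad\text{on }\mathcal T.$$
This identity expresses $\prod_{u\in I}x_u$ through monomials of smaller degree. Repeat until all degrees are at most $d$. The bound on $|\mathcal T|$ follows by comparing dimensions. ∎

### 9.4 Proof of Theorem 3

The case $k=1$ is trivial, so let $k\ge2$. Add to each $S_i$ a new private element $\pi_i$ of weight zero, and increase $s$ by one. By Lemma 1, the resulting systems form a Delaunay-sparse class, and their VC-dimension is at most some constant $d\ge1$.

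There are at most $(s+1)^{h2^k}$ candidate diagrams. Fix one, with entries $t_{c,J}$. We first count the selections that attain it.

**Local tests.** For $j\in[k]$, $i\in[m]$ and subsets $T_\ell\subseteq S_i$ indexed by $\ell\in[k]\setminus\{j\}$, let $F_j(i;(T_\ell)_\ell)$ be $1$ if the following two conditions hold, and $0$ otherwise.

- No $T_\ell$ contains $\pi_i$.
- For every $c$ and every $J\ni j$, the set $\{u\in S_i:\text{ for all }\ell\ne j,\ u\in T_\ell\iff\ell\in J\}$ has $z_c$-weight $t_{c,J}$.

The number of selections with the given diagram is then
$$Z=\sum_{(i_1,\dots,i_k)\in[m]^k}\ \prod_{j=1}^kF_j\big(i_j;(S_{i_\ell}\cap S_{i_j})_{\ell\ne j}\big).\tag{1}$$
Indeed, the first condition forces the indices to be distinct, and the second checks every cell.

**Interpolating the tests.** The family $\mathcal T_i=\{S_{i'}\cap S_i:i'\in[m]\}$ has VC-dimension at most $d$. By solving a linear system, we express the indicator function of each of its members as in Lemma 5. Multiply these expressions over $\ell\ne j$, and add the products over all tuples from $\mathcal T_i$ accepted by $F_j(i;\cdot)$. This gives rational coefficients $\alpha_j$ such that
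$$F_j\big(i;(T_\ell)_\ell\big)=\sum_{\substack{(I_\ell)_{\ell\ne j}\\ I_\ell\subseteq S_i,\ |I_\ell|\le d}}\alpha_j\big(i;(I_\ell)_\ell\big)\prod_{\ell\ne j}\mathbf 1[I_\ell\subseteq T_\ell]\tag{2}$$
whenever all $T_\ell$ lie in $\mathcal T_i$. Computing the coefficients takes time $s^{g(k,h)}N^{O(1)}$.

**Summing over elements instead of sets.** Substitute (2) into (1), and write $I_{j\ell}$ for the set $I_\ell$ in the $j$-th factor. Once all the sets $I_{j\ell}$ are fixed, the only condition on $i_j$ is that $S_{i_j}$ contains $I_{j\ell}$ and $I_{\ell j}$ for every $\ell\ne j$. The sums over $i_1,\dots,i_k$ therefore separate:
$$Z=\sum_{(I_{j\ell})_{j\ne\ell}}\ \prod_{j=1}^k\Phi_j,\qquad
\Phi_j=\sum_{i:\ S_i\supseteq\bigcup_{\ell\ne j}(I_{j\ell}\cup I_{\ell j})}\alpha_j\big(i;(I_{j\ell})_\ell\big).\tag{3}$$
Here every $I_{j\ell}$ ranges over the subsets of $\mathcal U$ of size at most $d$.

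Split (3) according to the sizes $|I_{j\ell}|$, which gives at most $(d+1)^{k^2}$ sums. Represent each $I_{j\ell}$ by $|I_{j\ell}|$ variables that list its elements in increasing order of index. Define $\Phi_j$ to be zero if one of its lists is not increasing. Each sum now has at most $q=dk^2$ variables. Moreover, $\Phi_j$ vanishes unless the values of its variables lie in a common set. Hence Lemma 4 applies to the co-occurrence graph $G$.

**Running time.** Order $G$ using Fact 2, and compute the sets $W_q(v)$ by breadth-first search. Apply Fact 1 to the Delaunay graphs, with $\ell=2q$ and $\eta=1/(q\,b(q))$. By Lemma 3, the weak $q$-coloring number $\rho$ of our order satisfies
$$\rho^q\le\big((\mathrm es)^{2q}Cn^\eta+2\big)^{q\,b(q)}\le s^{g(k)}\,n.$$

By Cramer's rule, all the coefficients $\alpha_j$ can be written over a common denominator using $m\,s^{g(k,h)}$ bits each. Every intermediate value is a sum of at most $N^{g(k)}$ products of at most $k$ coefficients. Thus $Z$ is computed in time $s^{g(k,h)}N^{O(1)}$.

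**Finding a selection.** We can force $i_j=i$ by setting $F_j(i';\cdot)=0$ for all $i'\ne i$. If $Z>0$, we fix the indices one at a time while keeping the count positive. This takes at most $km$ further evaluations. Doing so for every candidate diagram gives the list. ∎

## 10 Approximation schemes for sets of arbitrary size

### 10.1 Approximating all Venn diagrams

**Theorem 4.** *Let $\mathcal C$ be Delaunay-sparse. Suppose that we are given a system in $\mathcal C$, numbers $k$ and $\varepsilon$, and weight functions $w_1,\dots,w_h$ with $w_c(S_i)\le1$ for all $i,c$. In time $g(k,h,\varepsilon)N^{O(1)}$ we can deterministically compute a list of selections with the following property. For every selection $Y$, some listed selection $Y'$ satisfies*
$$\big|w_c(V_J(Y'))-w_c(V_J(Y))\big|\le\varepsilon\qquad\text{for all }c\in[h]\text{ and }\emptyset\ne J\subseteq[k].$$

We reduce this to Theorem 3, using two standard tools.

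**Fact 3** [16]. *Consider a family of VC-dimension at most $d$ on a universe of total weight at most $1$. If the symmetric difference of any two members has weight more than $\delta\in(0,1]$, then the family has at most $\mathrm e(d+1)(2\mathrm e/\delta)^d$ members.*

**Fact 4** (Chernoff bounds, derandomized as in [23]). *Let $x$ be a weight function, and let $M$ sets $R$ be given, each with $x(R)\le\lambda$. Suppose that $0<\gamma\le1$ and $\lambda\ge4\gamma^{-2}\ln(4M)$. Then one can round each $x(u)$ up or down to an integer $z(u)$ so that $|z(R)-x(R)|\le\gamma\lambda$ for all the given sets. This takes deterministic time polynomial in $\lambda$ and the input length.*

Applying Fact 4 to all cells would involve about $m^k$ sets. The next lemma needs only polynomially many.

**Lemma 6.** *Let the system have VC-dimension at most $d$, let $w(S_i)\le1$ for all $i$, and let $0<\delta\le1$. In time $g(d,\delta)N^{O(1)}$ we can find a positive integer $\lambda\le g(d,\delta)\log N$ and non-negative integer weights $z$ such that $z(S_i)\le2\lambda$ for all $i$, and*
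$$\big|z(V_J(Y))/\lambda-w(V_J(Y))\big|\le3k\delta$$
*for every cell of every selection of $k$ sets.*

**Proof.** Fix $i$. Among the sets $S_{i'}\cap S_i$, greedily choose a maximal family whose pairwise symmetric differences have weight more than $\delta$. Divide $S_i$ into *parts*, putting two elements in the same part when they belong to the same chosen sets. Let $L\ge1$ bound the number of parts of every $S_i$. By Fact 3 we can take $L\le g(d,\delta)$.

By maximality, for every $i'$ there is a union $A_{ii'}$ of parts of $S_i$ such that
$$E_{ii'}=(S_{i'}\cap S_i)\,\triangle\,A_{ii'}$$
has weight at most $\delta$.

Consider the sets $P\cap S_{i'}$ and $P\setminus S_{i'}$, for all parts $P$ of all $S_i$ and all $i'$. There are at most $M=2m^2L$ of them, and they include the parts themselves. Apply Fact 4 to these sets with
$$\gamma=\delta/L,\qquad \lambda=\lceil4\gamma^{-2}\ln(4M)\rceil,\qquad x=\lambda w.$$
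Put $w'=z/\lambda$. On each of these sets, $w$ and $w'$ differ by at most $\delta/L$.

It follows that $w$ and $w'$ differ by at most $\delta$ on every union of parts of one $S_i$. In particular $w'(S_i)\le2$. They also differ by at most $\delta$ on $E_{ii'}$, because it meets each part $P$ of $S_i$ in either $P\cap S_{i'}$ or $P\setminus S_{i'}$. Thus $w'(E_{ii'})\le2\delta$.

Now let $V=V_J(Y)$. Choose $j\in J$ and put $i=i_j$, so that $V\subseteq S_i$. In the definition of $V$, replace $S_{i_\ell}$ by $A_{i\,i_\ell}$ for every $\ell\ne j$. The resulting set $V'$ is a union of parts of $S_i$, and $V\triangle V'\subseteq\bigcup_{\ell\ne j}E_{i\,i_\ell}$. Therefore
$$|w'(V)-w(V)|\le w'(V\triangle V')+|w'(V')-w(V')|+w(V\triangle V')\le3(k-1)\delta+\delta.\qquad∎$$

**Proof of Theorem 4.** Apply Lemma 6 to each $w_c$ with $\delta=\varepsilon/(6k)$, obtaining $z_c$ and $\lambda_c$. Delete the elements on which all $z_c$ vanish. Every set now has size and $z_c$-weights at most
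$$s=2\sum_c\lambda_c\le g(k,h,\varepsilon)\log N.$$
By Lemma 1 we may apply Theorem 3. For every $Y$, its list contains a selection $Y'$ with the same diagram under $z_1,\dots,z_h$. Under $w_1,\dots,w_h$, corresponding entries of the two diagrams differ by at most $6k\delta=\varepsilon$.

The running time is as claimed, because $(\ln N)^a\le a!\,N$ for every positive integer $a$. ∎

### 10.2 Schemes for FMC and MIN-UNION

**Theorem 5.** *FMC and MIN-UNION have deterministic schemes on every Delaunay-sparse class.*

**Proof.** Consider FMC, and let $Y^*$ be an optimal valid solution. Let $\tau$ be the number of elements of each color that it covers, and let $B\le\mathsf{OPT}$ be the largest weight of one of its sets. If the system has $k$ empty sets, we record them as a candidate answer. We may thus assume $\tau\ge1$.

Try all of the at most $nm$ possibilities for $(\tau,B)$. For each, delete the sets that have weight more than $B$ or more than $\tau$ elements of some color. For $c\in[\chi]$, let $w_c$ be $1/\tau$ on the elements of color $c$ and zero elsewhere. Let $w_{\chi+1}=w/B$, or $w_{\chi+1}=0$ if $B=0$. Apply Theorem 4 with accuracy $\varepsilon/(3\cdot2^k)$, and record all listed selections as candidates. Return the heaviest candidate of color ratio at most $1+\varepsilon$.

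For the correct pair $(\tau,B)$, no set of $Y^*$ is deleted. Summing over the cells shows that some candidate $Y$ satisfies
$$(1-\varepsilon/3)\tau\le p_c(Y)\le(1+\varepsilon/3)\tau\ \text{ for all }c,\qquad w(\mathcal U(Y))\ge\mathsf{OPT}-\varepsilon B/3.$$
Its color ratio is at most $(3+\varepsilon)/(3-\varepsilon)\le1+\varepsilon$, and its weight is at least $(1-\varepsilon)\mathsf{OPT}$.

For MIN-UNION, guess only $B$, delete the heavier sets, use only the last weight function, and return the lightest candidate. Its weight is at most $\mathsf{OPT}+\varepsilon B\le(1+\varepsilon)\mathsf{OPT}$. ∎

**Remark 2.** The algorithm needs neither a geometric representation nor a description of the class. It can read $L$ from the instance, and take the least $d\ge1$ for which the linear systems of Section 9.4 are solvable. It is then correct on every input, and sparsity is used only to bound its running time. So, assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, this one algorithm is a scheme on every hereditary class that has a scheme.

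## 11 Classifying the special cases

**Theorem 6.** *Classes 1–3 of Section 2.2 are Delaunay-sparse. Classes 4 and 5 are not.*

**Proof.** *Class 1.* Distinct edges at a vertex come from distinct sets containing it. Hence Delaunay graphs have maximum degree at most $f$.

*Class 2.* We use the familiar Voronoi-cell argument. Choose $\Lambda>\max_u r_u$. Represent every element $u$ by a new leaf, attached to its location by an edge of length $\Lambda-r_u$. The graph remains $K_t$-minor-free, and $S_i$ now consists of the new leaves in a ball of radius $R_i+\Lambda$.

Let $H$ be a Delaunay graph. Assign every vertex that can reach $V(H)$ to its nearest member of $V(H)$, breaking ties by a fixed order. If $x$ is assigned to $u$, so is every vertex on a shortest path from $x$ to $u$. The resulting regions are therefore connected.

Let the edge $\{u,v\}$ of $H$ be cut out by a ball with center $x$ and radius $R$. Suppose that $y$ lies on a shortest path from $x$ to $v$ and is assigned to $v'$. Then
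$$\operatorname{dist}(x,v')\le\operatorname{dist}(x,y)+\operatorname{dist}(y,v)\le R,$$
so $v'\in\{u,v\}$. The same holds on a shortest path from $x$ to $u$. These two paths join $u$ to $v$ within their two regions, so the regions are adjacent. Hence $H$ is a minor of the graph, and it contains no subdivision of $K_t$.

*Class 3.* Draw all segments between the given points and ball centers, and subdivide them at their intersections. With lengths measured in the norm, this planar graph preserves the distances between the points and centers. The argument for Class 2 applies.

For the last two classes it suffices to realize every $K_{t,t}$, since every $K_{t'}^{(1)}$ is bipartite.

*Class 4.* For $i,j\in[t]$, let $a_i=(-i,\,i-t-1)$ and $b_j=(j,\,t+1-j)$. The rectangle with opposite corners $a_i$ and $b_j$ contains no other of these points.

*Class 5.* For a small $\theta\in(0,1)$ and $i,j\in[t]$, let
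$$a_i=(i\theta/t,\,0,\,0),\qquad e_j=\big(0,\,\cos(2\pi j/t),\,\sin(2\pi j/t)\big),\qquad b_j=(2-\theta)e_j.$$
The unit ball centered at $a_i+e_j$ contains $a_{i'}$ exactly when $i'=i$. It contains $b_j$, whose squared distance from the center is at most $\theta^2+(1-\theta)^2\le1$. For $j'\ne j$, the distance of $b_{j'}$ from the center tends to $\|e_j-2e_{j'}\|>1$ as $\theta\to0$. So for small $\theta$ the ball cuts out exactly $\{a_i,b_j\}$. ∎

Classes 4 and 5 are hereditary and closed under duplicating elements. Thus all three parts of Theorem 2 apply to them.

## 12 Conclusion and open problems

Assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, fair maximum coverage and minimum $k$-union have parameterized approximation schemes on the same hereditary classes, namely those whose graphs are nowhere dense. Three questions remain.

**At most $k$ sets.** Following [2], we select exactly $k$ sets. Our schemes also handle "at most $k$", by trying every smaller value. The proof of Theorem 2 uses the exact number, however, and the boundary for the other version of FMC may be different.

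**Dependence on the parameters.** Our function $g$ grows quickly. Is the running time $2^{O(k\log k)}N^{O(1)}$ attainable for discs when $\chi$ and $\varepsilon$ are fixed?

**Alternating choices.** Theorem 4 answers existential questions about Venn diagrams. Does the same criterion govern problems in which several players select sets in turn?

## Appendix

### Proof of Proposition 1

Take the hereditary closure of all systems $G^{(1)}$. It is not Delaunay-sparse. In each member, the elements can be divided into two sides so that every set has at most one element on each side, and every element on the second side lies in at most two sets. Such a division is found by trying both bipartitions of each connected component.

Replace every element on the second side by a private copy in each set containing it. The Delaunay graphs of this *split system* are forests, so Theorem 3 applies to it with $s=2$.

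Let an optimal valid solution $Y^*$ cover $\tau$ elements of each color in the original system. It covers at most $2k$ elements in total. Using a perfect hash family [1], we try $g(k)N^{O(1)}$ labelings $\mathcal U\to[2k]$, one of which is injective on $\mathcal U(Y^*)$. Copies inherit colors and labels. For each labeling, apply Theorem 3 to the split system, with one indicator weight function for each pair of a color and a label.

Consider an injective labeling. In the split system, $Y^*$ covers exactly $\tau$ labels of each color, and it covers each of these once or twice. Some listed selection does the same. In the original system, that selection covers between $\tau$ and $2\tau$ elements of every color. We return the heaviest listed selection of color ratio at most $2$. ∎

### Proof of Proposition 2

(a) Finding an independent set of size $t$ in a $D$-regular graph is W[1]-hard [6]. We may assume $D>t+1$, since the other instances are fixed-parameter tractable. Color all edges red, add a disjoint blue star with $tD$ edges, and ask for $k=t+1$ nodes covering both colors equally.

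Suppose that the center of the star is not selected. Then fewer than $D$ blue edges are covered, so a valid solution contains no node of the red graph. It therefore consists of leaves of the star and covers only blue edges, which is impossible. So the center is selected, and the other $t$ nodes must cover $tD$ red edges. This happens exactly when they form an independent set of the red graph.

(b) The Perfect Code problem asks whether $t$ closed neighborhoods partition the vertex set of a given graph. It is W[1]-hard [7]. For every vertex $v$, create a set that contains a new element of color $u$ for each $u$ in the closed neighborhood of $v$. Add one singleton set with a new color, and put $k=t+1$. The sets are pairwise disjoint.

A perfect code, together with the singleton, gives a valid solution. Conversely, the new color has only one element, so a selection of color ratio below $2$ covers every color exactly once. Removing the singleton from it leaves a perfect code of size $t$. ∎
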